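\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Weq}{W^{\rm eq}_\phi}
\newcommand{\Wopt}{W^{\rm opt}_\phi}

\title{Ergodic ADMM Has a Uniform $O(K^{-1})$ KKT Residual Bound\\
Exactly under a Self-Concordance Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

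\begin{document}
\maketitle

\begin{abstract}
At the ergodic average of ADMM, the Karush--Kuhn--Tucker (KKT) residual is
$O(K^{-1})$ for quadratic problems, but its worst case over all convex
problems was recently shown to be of order $K^{-1/2}$. We determine which
objective terms cause this loss. Fix a closed convex function $\phi$ and let
the rest of the problem be quadratic. We prove that a uniform $O(K^{-1})$
bound holds if and only if $\phi$ satisfies a weak form of self-concordance.
Logarithmic barriers, entropy and the logistic loss all qualify. For every
semialgebraic $\phi$, and more generally every definable one, we also identify
the exact worst-case order through a second-order modulus of smoothness of
$\prox_\phi$. The order is $K^{-1/2}$ for every norm and every nonaffine
constraint set, and $K^{-\max\{1/\nu,\,1-1/\nu\}}$ for
$\norm{\cdot}_\nu^\nu/\nu$ with $1<\nu<\infty$, $\nu\ne2$. No predetermined
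choice of averaging weights improves these orders.
\end{abstract}

\section{Introduction}

Throughout, $\mathcal Y$, $\mathcal Z$ and $\mathcal X$ are Euclidean spaces.
We study the convex program
\begin{equation}
\label{eq:model}
    \min_{y\in\mathcal Y,\,z\in\mathcal Z}
    \{f(y)+g(z)\mid B_1y+B_2z=c\},
\end{equation}
with proper closed convex functions $f,g$, linear maps $B_1,B_2$ into
$\mathcal X$, and $c\in\mathcal X$. Its augmented Lagrangian with parameter
$\sigma>0$ is
\[
    \mathcal L_\sigma(y,z;x):=f(y)+g(z)+\ip{x}{B_1y+B_2z-c}
    +\frac\sigma2\norm{B_1y+B_2z-c}^2 .
\]
The KKT points $w=(y,z,x)$, which are assumed to exist, are the zeros of the
residual
\begin{equation}
\label{eq:residual}
    \mathcal R(w):=
    \begin{pmatrix}
        y-\prox_f(y-B_1^*x)\\
        z-\prox_g(z-B_2^*x)\\
        c-B_1y-B_2z
    \end{pmatrix}.
\end{equation}
The alternating direction method of multipliers (ADMM) \cite{GM75,GM76}
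minimizes $\mathcal L_\sigma$ over one block at a time and updates the
multiplier once per cycle. We use the unit step-length, denote the iterates by
$w^k$, and write $w_a^K:=K^{-1}\sum_{k=1}^Kw^k$.

Several error measures are $O(K^{-1})$ at the ergodic average. Monteiro and
Svaiter \cite{MS13} proved this for a KKT certificate based on
$\eps$-subdifferentials, and Davis and Yin \cite{DY16} for the objective error
and the constraint violation; see \cite{PR25} for relaxed and semi-proximal
variants. For the residual \eqref{eq:residual}, the certificate gives only
$O(K^{-1/2})$, whereas the Halpern-accelerated ADMM of Sun et al.\
\cite{SYZZ25} attains $O(K^{-1})$. Chen, Sun, Yuan, Zhang and Zhao
\cite{CSYZZ26} recently showed that this gap is real. For each large square
$K$, they gave an instance with initial distance one such that
\begin{equation}
\label{eq:source}
    \norm{\mathcal R(w_a^K)}\geq\frac1{8\sqrt{2K}}.
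\end{equation}
They also obtained this order for a family of linear programs.

The instance behind \eqref{eq:source} consists of two subspace indicators and
one scalar term, a smoothed absolute value that changes with $K$. Some
nonquadratic term is indispensable: for quadratic $f$ and $g$, the map
$\mathcal R$ commutes with averaging, and the rate is $O(K^{-1})$. This raises
the question studied here. \emph{If a single convex term $\phi$ is fixed and
everything else is quadratic, for which $\phi$ does the uniform $O(K^{-1})$
rate survive, and what replaces it otherwise?}

Let $\Weq(K)$ be the worst value of $\norm{\mathcal R(w_a^K)}$ over a
normalized family of such problems, defined in Section~\ref{sec:family}. We
prove that $\Weq(K)=O(K^{-1})$ if and only if, relative to the affine hull of
its domain, $\phi$ is essentially smooth, has a locally Lipschitz Hessian $H$,
and satisfies
\begin{equation}
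\label{eq:sc}
    \lvert\phi'''(z)[u,u,v]\rvert
    \leq M\,\ip{u}{H(z)u}\,\norm{v+H(z)v}
    \qquad\text{for almost every $z$ and all $u,v$}
\end{equation}
with some $M<\infty$. For the least such $M$, the best constant in the bound
is $1+M$ up to absolute factors. Condition \eqref{eq:sc} is implied by
self-concordance in the sense of Nesterov and Nemirovskii \cite{NN94}, and it
also holds for the logistic loss. If both $f$ and $g$ satisfy it, the
$O(K^{-1})$ rate holds for \eqref{eq:model} with arbitrary $B_1$, $B_2$ and
$\sigma$.

When \eqref{eq:sc} fails, the rate is governed by an explicit modulus
$\omega_\phi$ of second differences of $\prox_\phi$. For every $\phi$, this
modulus decides which bounds $O(K^{-\alpha})$ hold. Under a regularity
condition that is automatic for semialgebraic functions, we obtain
\begin{equation}
\label{eq:intro-rate}
    \Weq(K)=\Theta\bigl(K^{-1}+\omega_\phi(K^{-1})\bigr).
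\end{equation}
Every exponent in $[1/2,1]$ occurs; for instance, $\phi(t)=t^4/4$ gives
$K^{-3/4}$. The lower bound in \eqref{eq:intro-rate} applies to every
predetermined convex combination of the iterates, including tail averages. In
particular, the order in \eqref{eq:source} is produced by any one fixed norm or
nonaffine constraint set, whatever weights are used.

The closest precedent for the sufficiency of \eqref{eq:sc} is due to Bach
\cite[Proposition~7]{Bach14}. Building on Polyak and Juditsky \cite{PJ92}, he
used generalized self-concordance to interchange the gradient with the average
of stochastic gradient iterates. We apply that idea to proximal mappings. Our
lower bound starts from the slow rotation that \cite{CSYZZ26} uses against the
last iterate. We couple it to $\phi$ so that it drives the iterates back and
forth near a prescribed segment. To our knowledge, neither the necessity of
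\eqref{eq:sc} nor \eqref{eq:intro-rate} has appeared before.

Section~\ref{sec:bounds} contains the upper and lower bounds.
Section~\ref{sec:char} derives the characterization from them and computes
examples, and Section~\ref{sec:conclusion} gives concluding comments.

\section{Matching bounds for the ergodic KKT residual of ADMM}
\label{sec:bounds}

In this section, we reduce the ergodic residual to the failure of $\prox_\phi$
to commute with averaging, and we estimate that failure from both sides. The
letter $C$ denotes positive absolute constants, which may change from line to
line.

\subsection{A problem family with one fixed nonquadratic term}
\label{sec:family}

Fix a proper closed convex function $\phi$ on $\R^d$, $d\geq1$. Let
$e_1,\dots,e_4$ be the standard basis of $\R^4$, and set
\[
    \mathcal H:=\R^4\times\R^d,\qquad z=(z_{\rm s},z_{\rm n}),\qquad
    V:=\operatorname{span}(e_1,e_4),\qquad
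    g_\phi(z):=\delta_V(z_{\rm s})+\phi(z_{\rm n}),
\]
where $\delta_V$ is the indicator of $V$. We call a function \emph{quadratic}
if it is a convex polynomial of degree at most two plus the indicator of an
affine subspace. The family $\mathcal F_\phi$ consists of the problems
\begin{equation}
\label{eq:family}
    \min_{y,z\in\mathcal H}\{f(y)+g_\phi(z)\mid y-z=0\},
    \qquad f\text{ quadratic},
\end{equation}
each paired with an initial point $w^0$ such that $\norm{w^0-w^\star}\leq1$ for
some KKT point $w^\star$.

We attach two quantities to $\phi$. Put $P:=\prox_\phi$ and $Q:=I-P$, so that
$Qp\in\partial\phi(Pp)$, and let
\[
    E(a,b):=\ip{Pa-Pb}{Qa-Qb},\qquad
    \Delta(a,b):=Pa+Pb-2P\Bigl(\frac{a+b}2\Bigr).
\]
Then $0\leq E(a,b)\leq\norm{a-b}^2/4$. The first quantity is the modulus
\begin{equation}
\label{eq:modulus}
    \omega_\phi(\eps):=\sup\{\norm{\Delta(a,b)}\mid
    E(a,b)\leq\eps,\ \norm{a-b}\leq1\},\qquad 0<\eps\leq1 .
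\end{equation}
The second, $M_\phi$, is the least $M\geq0$ such that $P$ has a Lipschitz
derivative and
\begin{equation}
\label{eq:prox-sc}
    \norm{P''(p)[h,h]}\leq M\ip{P'(p)h}{h-P'(p)h}
    \qquad\text{for almost every $p$ and all $h$}.
\end{equation}
If there is no such $M$, then $M_\phi:=\infty$. Proposition~\ref{prop:sc} below
identifies \eqref{eq:prox-sc} with \eqref{eq:sc}. Since $Q=\prox_{\phi^*}$, we
have $\omega_{\phi^*}=\omega_\phi$ and $M_{\phi^*}=M_\phi$.

\subsection{ADMM and its averaged outputs}

As in \cite{SYZZ25,CSYZZ26}, we order the updates as $z\to x\to y$.
Algorithm~\ref{alg:admm} allows a semi-proximal term, so it includes linearized
ADMM. Its subproblems are assumed to have solutions.

\begin{algorithm}[H]
\caption{ADMM for \eqref{eq:model} with a weighted output}
\label{alg:admm}
\begin{algorithmic}[1]
\Require $w^0$, $\sigma>0$, a self-adjoint $\mathcal T\succeq0$, and weights
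    $\lambda_1,\dots,\lambda_K\geq0$ with sum one
\For{$k=1,\ldots,K$}
    \State $z^k\in\argmin_z\mathcal L_\sigma(y^{k-1},z;x^{k-1})$
    \State $x^k=x^{k-1}+\sigma(B_1y^{k-1}+B_2z^k-c)$
    \State $y^k\in\argmin_y\bigl\{\mathcal L_\sigma(y,z^k;x^k)
        +\frac12\norm{y-y^{k-1}}_{\mathcal T}^2\bigr\}$
\EndFor
\State \Return $w_\lambda^K=\sum_{k=1}^K\lambda_kw^k$, where
    $w^k=(y^k,z^k,x^k)$
\end{algorithmic}
\end{algorithm}

On $\mathcal F_\phi$ we always take $\sigma=1$ and $\mathcal T=0$. The
worst-case residuals for equal weights and for the best weights are
\[
    \Weq(K):=\sup_{\mathcal F_\phi}\norm{\mathcal R(w_a^K)},\qquad
    \Wopt(K):=\inf_\lambda\,\sup_{\mathcal F_\phi}
    \norm{\mathcal R(w_\lambda^K)}\leq\Weq(K).
\]

\subsection{The Jensen gap of a proximal mapping}

For points $p_1,\dots,p_n\in\R^d$ with convex weights $\lambda_i$ and mean
$\bar p$, define the \emph{Jensen gap} and the \emph{covariance} by
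\[
    J:=\sum_i\lambda_iPp_i-P\bar p,\qquad
    \Cov:=\sum_{i<j}\lambda_i\lambda_jE(p_i,p_j)
    =\sum_i\lambda_i\Bigl\langle Qp_i,\,Pp_i-\sum_j\lambda_jPp_j\Bigr\rangle .
\]
The Jensen gap of $Q$ is $-J$. Expanding around the means of $Pp_i$ and $Qp_i$
therefore gives
\begin{equation}
\label{eq:identity}
    \sum_i\lambda_iE(p_i,\bar p)+\norm J^2=\Cov .
\end{equation}
This is the computation behind the transportation formula of \cite{BSS99}. For
two equally weighted points, it yields
\begin{equation}
\label{eq:sqrt}
    \omega_\phi(\eps)\leq\sqrt\eps .
\end{equation}
Let $E_\eps(a,b):=E(a,b)/\eps+\norm{a-b}^2$ and
$\Cov_\eps:=\sum_{i<j}\lambda_i\lambda_jE_\eps(p_i,p_j)$. By
\eqref{eq:identity} and the usual variance identity,
\begin{equation}
\label{eq:identity-eps}
    \sum_i\lambda_iE_\eps(p_i,\bar p)\leq\Cov_\eps .
\end{equation}
The next two lemmas show that the midpoint differences in \eqref{eq:modulus}
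control all Jensen gaps. The first adapts the classical maximum principle for
second differences.

\begin{lemma}
\label{lem:two}
For all $a,b\in\R^d$, $s\in[0,1]$ and $\eps\in(0,1]$,
\[
    \norm{(1-s)Pb+sPa-P((1-s)b+sa)}
    \leq\omega_\phi(\eps)\bigl(1+48s(1-s)E_\eps(a,b)\bigr).
\]
\end{lemma}

\begin{proof}
Write $p(t):=(1-t)b+ta$. For $I=[t,t']\subset[0,1]$, put
$E_\eps(I):=E_\eps(p(t),p(t'))$. Inequality \eqref{eq:identity-eps} for two
points says that $E_\eps(I)/|I|$ is superadditive when $I$ is split in two.
Hence nonoverlapping intervals $I_j$ satisfy
$\sum_jE_\eps(I_j)/|I_j|\leq E_\eps(a,b)$.

Call $I$ \emph{heavy} if $E_\eps(I)\geq1$. Heavy intervals form a compact
family, with lengths bounded away from zero. Repeatedly select a shortest heavy
interval that does not overlap those already selected. This produces a finite,
possibly empty, family $\{I_j\}$ with $\sum_j|I_j|^{-1}\leq E_\eps(a,b)$, and
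every heavy $I$ meets some $I_j$ with $|I_j|\leq|I|$. Thus
\[
    \rho(t):=\sum_j\bigl(|I_j|+\dist(t,I_j)\bigr)^{-2}
\]
satisfies $\int_0^1\rho\leq3E_\eps(a,b)$, and $\rho\geq(2|I|)^{-2}$ on each
heavy $I$. Let $\Gamma''=-\rho$ with $\Gamma(0)=\Gamma(1)=0$. Then $\Gamma$ is
concave, and $\Gamma(s)\leq3s(1-s)E_\eps(a,b)$ because the Green function at
$s$ is at most $s(1-s)$. Over a heavy interval $[t,t']$, the second difference
$\Gamma(t)+\Gamma(t')-2\Gamma(\frac{t+t'}2)$ is at most $-1/16$.

Fix a unit vector $v$ and a number $\omega'>\omega:=\omega_\phi(\eps)$, and set
\[
    \chi(t):=\ip{v}{Pp(t)-(1-t)Pb-tPa}-16\omega'\Gamma(t).
\]
We claim that $\chi\leq\omega$. As $\chi(0)=\chi(1)=0$, we may assume that
$\chi$ has a maximizer $t_0\in(0,1)$. Let $I$ be the largest subinterval of
$[0,1]$ centered at $t_0$. If $I$ were heavy, some concentric subinterval would
have $E_\eps=1$. The second difference of $\chi$ over it would be at least
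$-\omega+\omega'>0$, contradicting maximality. So $E_\eps(I)<1$, and the second
difference of $\chi$ over $I$ is at least $-\omega$. It is also at most
$-\chi(t_0)$, since $\chi$ vanishes at one endpoint of $I$. This proves the
claim. Now let $\omega'\downarrow\omega$ and take the supremum over $v$.
\end{proof}

\begin{lemma}
\label{lem:many}
For any weighted points and any $\eps\in(0,1]$,
\[
    \norm J\leq Cd\,\omega_\phi(\eps)(1+\Cov_\eps).
\]
If the points lie in an affine subspace of dimension at most two and
$E_\eps(p_i,p_j)\leq L$ for all $i,j$, then
$\norm J\leq C\omega_\phi(\eps)(1+L)$.
\end{lemma}

\begin{proof}
For $0\leq j\leq n$, let
\[
    \Lambda_j:=1+\sum_{i\leq j}\lambda_i\in[1,2],\qquad
    m_j:=\Lambda_j^{-1}\Bigl(\bar p+\sum_{i\leq j}\lambda_ip_i\Bigr).
\]
Then $m_0=m_n=\bar p$ and $m_j=(1-s_j)m_{j-1}+s_jp_j$, where
$s_j:=\lambda_j/\Lambda_j$. The point $m_{j-1}$ is a mean of the $p_i$ with
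weights $\beta_i\leq2\lambda_i$, and $\beta_j=\lambda_j/\Lambda_{j-1}\geq s_j$.
Applying \eqref{eq:identity-eps} with these weights gives
$s_jE_\eps(p_j,m_{j-1})\leq4\Cov_\eps$. By telescoping,
\[
    J=\sum_{j=1}^n\Lambda_j\bigl[(1-s_j)Pm_{j-1}+s_jPp_j-Pm_j\bigr],
\]
so Lemma~\ref{lem:two} gives
\begin{equation}
\label{eq:n-points}
    \norm J\leq2n\,\omega_\phi(\eps)(1+192\Cov_\eps).
\end{equation}
Both $J$ and $\Cov_\eps$ are determined by the weighted mean of the vectors
\[
    \bigl(p_i,\ Pp_i,\ \ip{Pp_i}{Qp_i}/\eps+\norm{p_i}^2\bigr)\in\R^{2d+1}.
\]
By Carath\'eodory's theorem, we may assume $n\leq2d+2$, which proves the first
statement. In the planar case, the weights with mean $\bar p$ form a polytope
whose vertices have at most three nonzero entries. Since $J$ is affine on this
polytope, it suffices to apply \eqref{eq:n-points} at the vertices.
\end{proof}

When $M_\phi$ is finite, there is a bound with no dependence on the dimension.

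\begin{lemma}
\label{lem:taylor}
If $M_\phi<\infty$, then $\norm J\leq M_\phi\Cov$ for any weighted points. For
every $\phi$,
\[
    M_\phi\leq4\limsup_{\eps\downarrow0}\omega_\phi(\eps)/\eps .
\]
\end{lemma}

\begin{proof}
Fix $h$ and put $q(v):=\ip v{h-v}$. Since $q$ is concave, every mollification
$\widehat P$ of $P$ satisfies \eqref{eq:prox-sc} everywhere, with $M=M_\phi$.
By Taylor's formula and concavity,
\[
    \norm{\widehat P(p+h)-\widehat Pp-\widehat P'(p)h}
    \leq M_\phi\int_0^1q\bigl(\widehat P'(p+th)h\bigr)\,dt
    \leq M_\phi\,q\bigl(\widehat P(p+h)-\widehat Pp\bigr).
\]
In the limit, $\norm{P(p+h)-Pp-P'(p)h}\leq M_\phi E(p+h,p)$. Take $p=\bar p$
and $h=p_i-\bar p$, average over $i$, and use \eqref{eq:identity}.

Next suppose that $\omega_\phi(\eps)\leq L\eps$ for all small $\eps$. For all
$p$ and all small $h$, we then have
\[
    \norm{\Delta(p+h,p-h)}\leq L\,E(p+h,p-h)\leq L\norm h^2 .
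\]
The mollifications of $P$ therefore have uniformly bounded second derivatives,
so $P'$ exists and is Lipschitz. At a point where $P'$ is differentiable,
replace $h$ by $th$ in the first inequality, divide by $t^2$, and let
$t\downarrow0$. This gives \eqref{eq:prox-sc} with $M=4L$.
\end{proof}

\subsection{Complexity upper bound}

We use the positive semidefinite operator from \cite{SYZZ25},
\[
    \mathcal M:=
    \begin{pmatrix}
        \sigma B_1^*B_1+\mathcal T&0&B_1^*\\0&0&0\\B_1&0&\sigma^{-1}I
    \end{pmatrix},
\]
and put $R_0:=\norm{w^0-w^\star}_{\mathcal M}$ for a KKT point $w^\star$.

\begin{theorem}
\label{thm:upper}
If $M_f$ and $M_g$ are finite, then Algorithm~\ref{alg:admm} applied to
\eqref{eq:model} satisfies
\begin{equation}
\label{eq:upper-general}
    \norm{\mathcal R(w_a^K)}\leq
    \frac{2\norm{\mathcal M}^{1/2}R_0+2\max\{M_f,M_g\}R_0^2}{K}.
\end{equation}
Moreover, for every $\phi$ and every $K\geq1$,
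\begin{equation}
\label{eq:upper-family}
    \Weq(K)\leq\frac{4(1+M_\phi)}K,\qquad
    \Weq(K)\leq\frac4K+Cd\,\omega_\phi(1/K).
\end{equation}
\end{theorem}

\begin{proof}
We first recall the standard ergodic estimates; compare \cite{MS13,PR25}. The
optimality conditions of the subproblems provide $v^k\in\partial f(y^k)$ and
$u^k\in\partial g(z^k)$ such that
\begin{equation}
\label{eq:ppa}
    \bigl(v^k+B_1^*x^k,\ u^k+B_2^*x^k,\ c-B_1y^k-B_2z^k\bigr)
    =\mathcal M(w^{k-1}-w^k).
\end{equation}
By monotonicity, $\ip{w^{k-1}-w^k}{w^k-w^\star}_{\mathcal M}\geq0$. Hence
$\norm{w^k-w^\star}_{\mathcal M}\leq R_0$ for all $k$.

Let $J_f,\Cov_f$ be the Jensen gap and covariance of $\prox_f$ at the equally
weighted points $y^k+v^k$. Define $J_g,\Cov_g$ in the same way from $z^k+u^k$.
Take the inner product of \eqref{eq:ppa} with $w^k-w_a^K$ and average over $k$.
The skew-symmetric and constant terms cancel, leaving
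\begin{equation}
\label{eq:cov}
    \Cov_f+\Cov_g
    =\frac1K\sum_{k=1}^K\ip{w^{k-1}-w^k}{w^k-w_a^K}_{\mathcal M}
    \leq\frac{\norm{w^0-w_a^K}_{\mathcal M}^2}{2K}\leq\frac{2R_0^2}K .
\end{equation}
The average of \eqref{eq:ppa} is $\mathcal M(w^0-w^K)/K$. Also,
$J_f=y_a^K-\prox_f(y_a^K+K^{-1}\sum_kv^k)$, and similarly for $J_g$. Since
proximal mappings are nonexpansive,
\begin{equation}
\label{eq:split}
    \norm{\mathcal R(w_a^K)}\leq
    \frac{2\norm{\mathcal M}^{1/2}R_0}K+\norm{J_f}+\norm{J_g}.
\end{equation}
Now \eqref{eq:upper-general} follows from \eqref{eq:cov} and
Lemma~\ref{lem:taylor}.

On $\mathcal F_\phi$, we have $\norm{\mathcal M}=2$ and $R_0\leq\sqrt2$, and
$J_f=0$ because $\prox_f$ is affine. The points
\begin{equation}
\label{eq:p}
    p^k:=z^k+x^k=y^{k-1}+x^{k-1}
\end{equation}
lie within distance $R_0$ of $y^\star+x^\star$. Furthermore, $J_g=(0,J)$ and
$\Cov_g=\Cov$, where $J$ and $\Cov$ refer to $P$ at the points $p_{\rm n}^k$.
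Thus $\Cov\leq4/K$ and $\Cov_{1/K}\leq6$. The two bounds in
\eqref{eq:upper-family} follow from \eqref{eq:split} by
Lemmas~\ref{lem:taylor} and~\ref{lem:many}, respectively.
\end{proof}

\subsection{Complexity lower bound}

For $A\geq1$, call $\eps\in(0,1]$ an \emph{$A$-regular scale} if
\begin{equation}
\label{eq:regular}
    \omega_\phi(t\eps)\leq A\sqrt t\,\omega_\phi(\eps)
    \qquad\text{for all }t\in(0,1].
\end{equation}
As we shall see in Section~\ref{sec:char}, every $\phi$ has arbitrarily small
$2$-regular scales.

\begin{theorem}
\label{thm:lower}
For every $\phi$ and $K$, we have $\Wopt(K)\geq1/(4K)$. For each $A\geq1$,
there is $c_A\in(0,1]$, depending only on $A$, such that every $A$-regular
scale $\eps$ satisfies
\begin{equation}
\label{eq:lower}
    \Wopt(K)\geq c_A\,\omega_\phi(\eps)
    \qquad\text{for all }K\leq c_A/\eps .
\end{equation}
\end{theorem}

\begin{proof}
We first describe the dynamics available in $\mathcal F_\phi$. We then
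distinguish two cases, according to whether the weights cancel a slow rotation.

\paragraph{Quadratic instances.}
Let $N:=2\prox_{g_\phi}-I$. Choose $p^\star\in\mathcal H$ and a self-adjoint
$S$ with $\norm S\leq1$. There is a quadratic $f$ such that
\[
    2\prox_f(p)-p=p^\star+S(p-Np^\star).
\]
Indeed, in an eigenbasis of $S$, an eigenvalue $s>-1$ corresponds to curvature
$(1-s)/(1+s)$, and $s=-1$ corresponds to fixing that coordinate. With
$z^\star:=\prox_{g_\phi}(p^\star)$, the point
$w^\star:=(z^\star,z^\star,p^\star-z^\star)$ is a KKT point of
\eqref{eq:family}. Any $p^1$ with $\norm{p^1-p^\star}\leq1$ arises in
\eqref{eq:p} from the admissible initial point
$w^0:=w^\star+(p^1-p^\star,0,0)$. Since $z^k=\prox_{g_\phi}(p^k)$ and
$y^k=\prox_f(Np^k)$,
\begin{equation}
\label{eq:dr}
    p^{k+1}-p^\star=\tfrac12(p^k-p^\star)+\tfrac12S(Np^k-Np^\star).
\end{equation}
Fix weights $\lambda$. As $z^k-y^k=p^k-p^{k+1}$, the last two blocks of
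\eqref{eq:residual} give
\begin{equation}
\label{eq:two-blocks}
    \norm{\mathcal R(w_\lambda^K)}\geq
    \max\Bigl\{\norm J,\ \Bigl\lVert\sum_k\lambda_k(p^k-p^{k+1})\Bigr\rVert\Bigr\},
\end{equation}
where $J$ is the Jensen gap of the points $p_{\rm n}^k$ with weights $\lambda$.

Take $p^\star=0$ and $p^1=(e_1,0)$, and let $S$ be $1-1/K$ times the orthogonal
projection onto the span of $p^1$. Then $p^k=(1-\frac1{2K})^{k-1}p^1$, and the
coefficient is at least $1/2$ for $k\leq K$. Hence \eqref{eq:two-blocks} gives
the bound $1/(4K)$.

To prove \eqref{eq:lower}, assume that $\omega:=\omega_\phi(\eps)>0$ and
$K\eps\leq1$. All means and variances below are taken with the weights
$\lambda$.

\paragraph{A slow rotation.}
Identify $\xi\in\R^4$ with
$(\xi_1+\mathrm i\xi_3,\ \xi_2+\mathrm i\xi_4)\in\mathbb C^2$. Let
$\theta:=\arcsin(1/\sqrt{2K})$, let $O$ be multiplication by
$\mathrm e^{2\mathrm i\theta}$, and let
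$\Sigma:=\operatorname{Diag}(1,-1,-1,1)$ be the reflection in $V$. Then
$O\Sigma$ is symmetric and orthogonal, and $(I+O)/2$ is multiplication by
\[
    \gamma:=\frac{1+\mathrm e^{2\mathrm i\theta}}2,\qquad
    |\gamma|^2=1-\frac1{2K},\qquad|1-\gamma|=\frac1{\sqrt{2K}}.
\]
Suppose that $\lvert\sum_k\lambda_k\gamma^{k-1}\rvert\geq1/2$. Take
$S=O\Sigma\oplus0$, $p^\star=0$ and $p^1=(e_1,0)$, so that
$p_{\rm s}^k=\gamma^{k-1}e_1$. By \eqref{eq:two-blocks} and \eqref{eq:sqrt},
the residual is at least $1/(2\sqrt{2K})\geq\sqrt\eps/3\geq\omega/3$.

We may therefore assume that $\lvert\sum_k\lambda_k\gamma^{k-1}\rvert<1/2$.
Since $|\gamma^{k-1}|^2\geq1/2$ for $k\leq K$, the variances of the real and
imaginary parts of $\gamma^{k-1}$ sum to at least $1/4$. For one of the choices
$\zeta_k=\gamma^{k-1}$ and $\zeta_k=\mathrm i\gamma^{k-1}$, the sequence
$\operatorname{Re}\zeta_k$ thus has variance at least $1/8$. Fix this choice
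and write $\zeta_\lambda:=\sum_k\lambda_k\zeta_k$.

\paragraph{A reference orbit.}
Choose $a,b$ admissible in \eqref{eq:modulus} with
$\norm{\Delta(a,b)}\geq\omega/2$. For a suitable unit vector $v$, the function
\[
    \psi(s):=\ip v{P((1-s)b+sa)-(1-s)Pb-sPa}
\]
satisfies $\psi(1/2)\geq\omega/4$. Put $\kappa:=(800A)^{-2}$. If
$\min\{s,1-s\}\leq\kappa$, then $s(1-s)E_{\kappa\eps}(a,b)\leq2$, so
Lemma~\ref{lem:two} and \eqref{eq:regular} give
$\psi(s)\leq97A\sqrt\kappa\,\omega\leq\omega/8$. Consequently,
\[
    \psi(s)+\frac\omega4\Bigl(s-\frac12\Bigr)^2
\]
attains its maximum over $[0,1]$ at some $s_0\in(\kappa,1-\kappa)$. By
maximality, any points $s_k\in[0,1]$ with mean $s_0$ satisfy
\begin{equation}
\label{eq:touch}
    \psi(s_0)-\sum_k\lambda_k\psi(s_k)
    \geq\frac\omega4\sum_k\lambda_k(s_k-s_0)^2 .
\end{equation}
Using complex coordinates, define
\[
    \widetilde\xi^k:=\Bigl(s_0+\frac\kappa8(\zeta_k-\zeta_\lambda)\Bigr)(1,1),
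    \qquad
    \xi^\star:=\Bigl(s_0-\frac\kappa8\zeta_\lambda\Bigr)(1,1).
\]
Then
$\widetilde\xi^{k+1}-\xi^\star=\frac12(I+O)(\widetilde\xi^k-\xi^\star)$. The
closed balls of radius $\kappa/4$ around these points lie in
\[
    \Omega:=[\kappa/2,\,1-\kappa/2]^2\times[-1,1]^2\subset\R^4 .
\]
Set
\[
    Z:=Pa-Pb,\qquad U:=Qa-Qb,\qquad
    \mu:=\ip ZU\in[0,\eps],\qquad
    \pi(\xi):=b+\xi_1Z+\xi_2U .
\]
Since $Z+U=a-b$, we have $\norm Z^2+\norm U^2+2\mu\leq1$, and the points
$\pi(\widetilde\xi^k)$ lie on the segment from $b$ to $a$. Their parameters
have mean $s_0$ and variance at least $\kappa^2/512$. By \eqref{eq:touch},
their Jensen gap $\widetilde J$ satisfies
\begin{equation}
\label{eq:reference-gap}
    \norm{\widetilde J}\geq\kappa^2\omega/2048 .
\end{equation}

\paragraph{The proximal mapping near the segment.}
Let $r(\xi):=P\pi(\xi)-Pb-\xi_1Z$, so that $Q\pi(\xi)=Qb+\xi_2U-r(\xi)$. The
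subgradient inequalities at $Pa$ and $Pb$ show that both $Qa$ and $Qb$ are
$\mu$-subgradients of $\phi$ at both $Pa$ and $Pb$. Comparing these four pairs
with $Q\pi(\xi)\in\partial\phi(P\pi(\xi))$ gives
\[
    \ip{(\xi_1-i)Z+r(\xi)}{(\xi_2-j)U-r(\xi)}\geq-\mu,
    \qquad i,j\in\{0,1\}.
\]
For $\xi\in\Omega$, expanding yields
$(\xi_1-i)\ip Z{r(\xi)}-(\xi_2-j)\ip U{r(\xi)}\leq2\mu$. Choose $i$ and $j$ so
that both summands are nonnegative. Since $|\xi_1-i|,|\xi_2-j|\geq\kappa/2$,
\begin{equation}
\label{eq:feedback}
    \lvert\ip Z{r(\xi)}\rvert+\lvert\ip U{r(\xi)}\rvert\leq4\mu/\kappa
    \qquad(\xi\in\Omega).
\end{equation}
For $\xi,\xi'\in\Omega$, expanding in the same way and using
\eqref{eq:feedback} gives $E(\pi(\xi),\pi(\xi'))\leq\mu+8\mu/\kappa$. Also,
$\norm{\pi(\xi)-\pi(\xi')}\leq1$. Hence
\begin{equation}
\label{eq:box-energy}
    E_\eps(\pi(\xi),\pi(\xi'))\leq10/\kappa\qquad(\xi,\xi'\in\Omega).
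\end{equation}

\paragraph{An instance that tracks the orbit.}
Define $X:\R^4\to\mathcal H$ by
\[
    X\xi:=\Bigl(\bigl(\sqrt{1-\norm Z^2}\,\xi_1,\
    \sqrt{1-\norm U^2}\,\xi_2,\ \xi_3,\ \xi_4\bigr),\ \xi_1Z+\xi_2U\Bigr).
\]
Then $X^*X=I+\mu(e_1e_2^\top+e_2e_1^\top)$, so $\norm X^2=1+\mu$. We take
\[
    S:=\frac{XO\Sigma X^*}{1+\mu},\qquad
    p^\star:=(0,b)+X\xi^\star,\qquad
    p^1:=(0,b)+X\widetilde\xi^1 .
\]
These choices are admissible: $S$ is self-adjoint, $\norm S\leq1$, and
$\norm{p^1-p^\star}\leq\kappa/4$. By the definition of $r$,
\[
    N\bigl((0,b)+X\xi\bigr)-N(0,b)=X\Sigma\xi+2(0,r(\xi)).
\]
The image of this vector under $S$ is $X(O\xi+G(\xi))$, where
\[
    G(\xi):=\frac{O\Sigma}{1+\mu}
    \Bigl[\bigl(X^*X-(1+\mu)I\bigr)\Sigma\xi
    +2\bigl(\ip Z{r(\xi)},\ip U{r(\xi)},0,0\bigr)\Bigr].
\]
On $\Omega$, we have $\norm\xi\leq2$, and \eqref{eq:feedback} gives
$\norm{G(\xi)}\leq4\mu+8\mu/\kappa\leq12\eps/\kappa$. By \eqref{eq:dr}, the
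ADMM sequence is $p^k=(0,b)+X\xi^k$, where $\xi^1=\widetilde\xi^1$ and
\[
    \xi^{k+1}-\xi^\star=\tfrac12(I+O)(\xi^k-\xi^\star)
    +\tfrac12\bigl(G(\xi^k)-G(\xi^\star)\bigr).
\]
Let $\eta\in(0,1)$, and suppose that $K\eps\leq\eta\kappa^2/48$. Since
$\norm{(I+O)/2}\leq1$, induction on $k$ shows that
\begin{equation}
\label{eq:tracking}
    \norm{\xi^k-\widetilde\xi^k}\leq\frac{12(k-1)\eps}\kappa
    \leq\frac{\eta\kappa}4
    \quad\text{and}\quad\xi^k\in\Omega\qquad(1\leq k\leq K).
\end{equation}

\paragraph{Comparison of the Jensen gaps.}
By \eqref{eq:tracking}, we can write
$\xi^k=(1-\eta)\widetilde\xi^k+\eta\widehat\xi^k$ with
$\widehat\xi^k\in\Omega$. The same relation holds for the three means, which
also lie in $\Omega$. Let $\widehat J$ be the Jensen gap of the points
$\pi(\widehat\xi^k)$, and recall that $J$ is that of
$p_{\rm n}^k=\pi(\xi^k)$. Apply Lemma~\ref{lem:two}, with weight $\eta$ and
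scale $\eta\eps$, to each pair $\pi(\widehat\xi^k),\pi(\widetilde\xi^k)$ and to
the pair of their means. Since $\eta E_{\eta\eps}\leq E_\eps$, it follows from
\eqref{eq:box-energy} and \eqref{eq:regular} that
\[
    \norm{J-(1-\eta)\widetilde J-\eta\widehat J}
    \leq2\Bigl(1+\frac{480}\kappa\Bigr)\omega_\phi(\eta\eps)
    \leq\frac{962A\sqrt\eta}\kappa\,\omega .
\]
The planar case of Lemma~\ref{lem:many} and \eqref{eq:box-energy} give
$\norm{\widehat J}\leq C\omega/\kappa$. With \eqref{eq:reference-gap}, we
obtain
\[
    \norm J\geq
    \Bigl(\frac{(1-\eta)\kappa^2}{2048}-\frac{CA\sqrt\eta}\kappa\Bigr)\omega
    \geq\frac{\kappa^2\omega}{4096},
\]
provided that $\eta$ is small enough in terms of $A$ alone. In view of
\eqref{eq:two-blocks}, this proves \eqref{eq:lower} with
$c_A:=\eta\kappa^2/4096$.
\end{proof}

\begin{remark}[Scope of the lower bound]
The function $\phi$ and the space $\mathcal H$ are fixed, while the quadratic
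term and the initial point depend on $K$ and $\lambda$. Like
\eqref{eq:source}, the result therefore concerns uniform guarantees and not the
asymptotics on one instance. The weights may depend on $K$ and $\phi$, but not
on the observed iterates. The construction also relies on the four auxiliary
variables in \eqref{eq:family}; the necessity statements below refer to this
family and to any class containing it.
\end{remark}

\section{Self-concordance: characterization and explicit rates}
\label{sec:char}

\subsection{Exact KKT residual complexity}

We now combine the two bounds. A function is called \emph{definable} if its
epigraph is definable in an o-minimal structure on the real field \cite{DM96}.
This includes semialgebraic functions and functions built from them with $\exp$
and $\log$.

\begin{theorem}
\label{thm:main}
Let $\phi$ be a proper closed convex function on $\R^d$.
\begin{enumerate}
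\item[(a)] With an absolute constant $C$,
\[
    \frac{1+M_\phi}C\leq\limsup_{K\to\infty}K\,\Wopt(K)
    \leq\sup_{K\geq1}K\,\Weq(K)\leq4(1+M_\phi).
\]
In particular, a uniform $O(K^{-1})$ bound holds if and only if
$M_\phi<\infty$.
\item[(b)] For each $\alpha\in[1/2,1]$, the three statements
$\Weq(K)=O(K^{-\alpha})$, $\Wopt(K)=O(K^{-\alpha})$ and
$\omega_\phi(\eps)=O(\eps^\alpha)$ are equivalent.
\item[(c)] Suppose that, for some $A$, all sufficiently small scales are
$A$-regular. Then $\Weq(K)$ and $\Wopt(K)$ are both
$\Theta(K^{-1}+\omega_\phi(K^{-1}))$. This hypothesis holds if $\phi$ is
definable or if $\omega_\phi(\eps)=\Theta(\eps^\alpha)$ for some $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha\in[1/2,1]$ and $0<\eps\leq c_2$, where $c_2$ is the constant of
Theorem~\ref{thm:lower} for $A=2$. By \eqref{eq:sqrt}, there is
$\eps'\in(0,\eps]$ with
\[
    \frac{\omega_\phi(\eps')}{\sqrt{\eps'}}\geq
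    \frac12\sup_{0<t\leq\eps}\frac{\omega_\phi(t)}{\sqrt t}.
\]
The scale $\eps'$ is $2$-regular. For
$K:=\lfloor c_2/\eps'\rfloor\geq c_2/(2\eps')$, Theorem~\ref{thm:lower} gives
\[
    \frac{\omega_\phi(\eps)}{\eps^\alpha}
    \leq\frac{2\omega_\phi(\eps')}{(\eps')^\alpha}
    \leq\frac4{c_2^2}K^\alpha\,\Wopt(K).
\]
Since $K\to\infty$ as $\eps\downarrow0$,
\begin{equation}
\label{eq:inverse}
    \limsup_{\eps\downarrow0}\frac{\omega_\phi(\eps)}{\eps^\alpha}
    \leq\frac4{c_2^2}\limsup_{K\to\infty}K^\alpha\,\Wopt(K).
\end{equation}
Together with \eqref{eq:upper-family}, this proves (b). The first inequality in
(a) follows from \eqref{eq:inverse} with $\alpha=1$, Lemma~\ref{lem:taylor},
and $\Wopt(K)\geq1/(4K)$. The last one is contained in
\eqref{eq:upper-family}.

For (c), apply Theorem~\ref{thm:lower} with $\eps=c_A/K$.
Lemma~\ref{lem:two} with $s=1/2$ gives
$\omega_\phi(1/K)\leq(50/c_A)\,\omega_\phi(c_A/K)$, so the lower bounds match
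\eqref{eq:upper-family}. If $\omega_\phi(\eps)=\Theta(\eps^\alpha)$, then
$\alpha\geq1/2$ by \eqref{eq:sqrt}, and the hypothesis follows. If $\phi$ is
definable, so is the bounded function $\omega_\phi(\eps)/\sqrt\eps$. By the
monotonicity theorem \cite{DM96}, this function is monotone on some interval
$(0,\eps_0)$. It is then either nondecreasing there or has a finite positive
limit at zero. In both cases, all small scales are $2$-regular.
\end{proof}

It remains to express $M_\phi$ in terms of $\phi$. Recall that $\phi$ is
essentially smooth exactly when $\partial\phi$ is single-valued on its domain,
which then equals $\operatorname{int}\dom\phi$ \cite[Theorem~26.1]{Rock70}.

\begin{proposition}
\label{prop:sc}
Let $0\leq M<\infty$, and regard $\phi$ as a function on the affine hull of its
domain. Then $M_\phi\leq M$ if and only if $\phi$ is essentially smooth and, on
the interior of its domain, has a locally Lipschitz Hessian satisfying
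\eqref{eq:sc}.
\end{proposition}

\begin{proof}
The map $P$ takes values in the affine hull and is constant in directions
orthogonal to it. Restriction to that hull therefore leaves $M_\phi$ unchanged,
and we may assume that $\dom\phi$ has nonempty interior.

Suppose that $\phi$ is essentially smooth with a locally Lipschitz Hessian.
Then $P$ is the inverse of $I+\nabla\phi$, and $P'=(I+H)^{-1}$ is locally
Lipschitz, where $H$ is evaluated at $Pp$. Both $P$ and its inverse preserve
null sets. For $h=(I+H)u$, we have almost everywhere
\[
    \ip{P'h}{h-P'h}=\ip u{Hu},\qquad
    \ip{P''[h,h]}{v+Hv}=-\phi'''[u,u,v].
\]
Thus \eqref{eq:prox-sc} and \eqref{eq:sc} are equivalent. Either inequality
bounds $P''$ and so makes $P'$ globally Lipschitz.

We must still show that $M_\phi\leq M$ forces this smoothness. The map $P$ is a
gradient with $0\preceq P'\preceq I$. Fix $h\neq0$ and put
$m(p):=\ip h{P'(p)h}\geq0$. By the symmetry of third derivatives,
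$\nabla m=P''[h,h]$ almost everywhere, so \eqref{eq:prox-sc} gives
$\norm{\nabla m}\leq Mm$. Hence $\log(m+t)$ is $M$-Lipschitz for every $t>0$,
and $m$ vanishes either everywhere or nowhere. In the first case, $P'h\equiv0$,
so $\ip h{Pp}$ is constant. This is impossible, because the range of $P$
contains $\operatorname{int}\dom\phi$. Therefore $P'\succ0$ everywhere, and $P$
is injective. By the inverse function theorem, $\partial\phi=P^{-1}-I$ is
single-valued and has a locally Lipschitz derivative on its open domain.
\end{proof}

\subsection{Rates for standard objective terms}

The next result evaluates the worst-case rate for three groups of functions.

\begin{proposition}
\label{prop:examples}
In each of the following cases, $\Weq(K)$ and $\Wopt(K)$ are both
$\Theta(K^{-\alpha})$.
\begin{enumerate}
\item[(a)] $\alpha=1$, with $M_\phi\leq1$, if $\phi$ or $\phi^*$ is a closed
standard self-concordant function with open domain, or is a separable sum of
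convex $C^3$ functions on $\R$ with $|\phi_i'''|\leq\phi_i''$.
\item[(b)] $\alpha=1/2$ if $\phi$ is the indicator or the support function of a
nonempty closed convex set that is not affine. This includes every norm.
\item[(c)] $\alpha=\max\{1/\nu,\,1-1/\nu\}$ if
$\phi=\norm{\cdot}_\nu^\nu/\nu$ with $1<\nu<\infty$ and $\nu\neq2$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to estimate $M_\phi$ or $\omega_\phi$.
Both are invariant under conjugation.

(a) Standard self-concordance, that is,
$|\phi'''[u,u,u]|\leq2\ip u{Hu}^{3/2}$, implies
$|\phi'''[u,u,v]|\leq2\ip u{Hu}\ip v{Hv}^{1/2}$; see
\cite[Appendix~1]{NN94}. In the separable case,
$|\phi'''[u,u,v]|\leq\ip u{Hu}\norm v$. Both $2\ip v{Hv}^{1/2}$ and $\norm v$
are at most $\norm{v+Hv}$, so Proposition~\ref{prop:sc} applies with $M=1$.

(b) Let $\phi=\delta_D$. Choose $z_0$ in the relative interior of $D$ and a
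nearest relative boundary point $z_1$, and let $h$ be the unit vector along
$z_1-z_0$. Within the affine hull of $D$, a supporting hyperplane at $z_1$ is
tangent to the inscribed ball centered at $z_0$. Thus $h$ is normal to $D$ at
$z_1$, and $P(z_1+th)=z_1+\min\{t,0\}h$ for small $|t|$. The pair $z_1\pm th$
has $E=t^2$ and $\norm\Delta=|t|$. By \eqref{eq:sqrt},
$\omega_\phi(\eps)=\sqrt\eps$ for all small $\eps$.

(c) By conjugation, we may assume $\nu>2$. Since $E$ is a sum of nonnegative
coordinate terms, $\omega_\phi$ lies between the scalar modulus and $\sqrt d$
times it. So let $d=1$. For $b=0$ and $a\downarrow0$, we have
$Qa\sim a^{\nu-1}$, and hence
\[
    E(a,0)\sim a^\nu,\qquad|\Delta(a,0)|\sim(1-2^{2-\nu})a^{\nu-1}.
\]
This gives $\omega_\phi(\eps)=\Omega(\eps^{1-1/\nu})$.

Conversely, let $a\neq b$ with $E(a,b)\leq\eps$, and put
$t:=\max\{|Pa|,|Pb|\}>0$. As $Q$ is monotone,
$|\Delta(a,b)|\leq|Qa-Qb|\leq2t^{\nu-1}$. If $|Pa-Pb|\geq t/2$, then also
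$|Qa-Qb|\leq2\eps/t$. Otherwise, $|\phi'''|\leq2(\nu-2)\phi''/t$ between $Pa$
and $Pb$. Then \eqref{eq:prox-sc} holds between $a$ and $b$ with
$M=2(\nu-2)/t$, and the Taylor estimate of Lemma~\ref{lem:taylor}, applied on
that segment, gives $|\Delta(a,b)|\leq(\nu-2)\eps/t$. In both cases,
\[
    |\Delta(a,b)|\leq\nu\min\{t^{\nu-1},\eps/t\}\leq\nu\,\eps^{1-1/\nu}.
    \qedhere
\]
\end{proof}

Part (a) covers $-\sum_i\log z_i$, $-\log\det$, the logistic and exponential
losses, and the entropy $\sum_i(z_i\log z_i-z_i)$. Condition \eqref{eq:sc} is
unaffected by linear terms, and multiplying a standard self-concordant function
by $\beta>0$ gives $M\leq\beta^{-1/2}$. Thus \eqref{eq:upper-general} applies
to equality-constrained logistic regression, to entropic optimal transport, and
to conic programs with a fixed barrier parameter; splitting methods for barrier
problems are studied in \cite{LMYZ21,PG26}. On these problems, plain averaging
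attains the order that \cite{SYZZ25} obtains by Halpern acceleration.

\begin{remark}[The earlier hard instance]
The scalar term used in \cite{CSYZZ26} is
$\phi_K(t)=\mu_K\sqrt{t^2+\eps_K^2}$, with $\eps_K=1/(40\sqrt{2K})$. It
satisfies $|\phi_K'''|\leq\frac3{2\eps_K}\phi_K''$, so
$M_{\phi_K}\leq60\sqrt{2K}$. Each $\phi_K$, held fixed, therefore admits a
uniform $O(k^{-1})$ bound in the iteration count $k$. The slow rate
\eqref{eq:source} comes from the growth of the self-concordance constant, and
\eqref{eq:upper-general} matches it up to a constant factor.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For problems with one fixed convex term and otherwise quadratic data, we showed
that ergodic ADMM has a uniform $O(K^{-1})$ KKT residual bound precisely when
that term satisfies the self-concordance condition \eqref{eq:sc}. Outside this
class, a second-order modulus of the proximal mapping determines the attainable
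power rates, and it gives the exact order for every definable term. Norms and
nonaffine constraints all give $K^{-1/2}$, while power functions realize every
exponent strictly between $1/2$ and $1$. In each of these cases, equal weights
are optimal in order among all predetermined convex weights.

\end{document}
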